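# Summarising the Static Part of a Network for Dynamical SimRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental SimRank algorithms can forget the old scores if they keep the old graph. We ask how much of the graph must be kept. Suppose that updates, which may insert new nodes, touch the old graph only at $\delta$ terminals known in advance. The rest of the graph is replaced by a summary, from which the new scores among terminals and new nodes must be recovered to additive error $\varepsilon$. We fix a rational damping factor, take $\varepsilon$ small and $4\le\delta\le\varepsilon^{-1/2}$, and do not charge for the terminals' in-degrees. We prove three results, none of which needs a complexity hypothesis.

1. In the linear model of Li et al., the optimal summary has $\Theta(\delta^2\log^2(1/\varepsilon))$ bits.
2. In Jeh and Widom's model, it has $2^{\Theta(\sqrt{\log\delta\,\log(1/\varepsilon)})}$ bits. For fixed $\delta$, this exceeds every power of $\log(1/\varepsilon)$ and is below every positive power of $1/\varepsilon$. The upper bound is deterministic and independent of the size of the graph. It also gives a one-round protocol for all-pairs SimRank on a partitioned graph.
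3. With a second round, $O(\delta^4\log^5(1/\varepsilon))$ bits per block suffice.

## 1 Introduction

SimRank [2] scores two nodes by averaging the scores of their in-neighbours. The recursion runs through the whole graph, so one changed edge can alter almost every score. Yu, Lin, Zhang and McCann [1] showed that, in the linear model of Li et al. [3], this change equals $M+M^T$, where $M$ solves a rank-one Sylvester equation. They extended the method to node insertions and to batches. They also showed that the old scores need not be stored, because the required columns can be recomputed from the old graph.

We ask whether the old graph can be discarded as well.

> **Problem** (SimRank Summary)
>
> **Given** a digraph $G$, a set $T$ of $\delta$ *terminals*, and an error $\varepsilon$. The other nodes of $G$ are *interior*.
>
> **Retrieve** a summary of $G$ that serves every later update. An update adds any number of new nodes, and inserts or deletes edges among the *outer* nodes, meaning the terminals and the new nodes. A decoder receives the summary, the updated graph on the outer nodes, and the number of interior in-neighbours of each terminal. It must return the new score of every pair of outer nodes to within $\varepsilon$.

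We measure the summary in bits, in the worst case over $G$. The problem arises in two ways.

**Example 1 (Partitioned graphs).** The first application in [1] splits a graph into blocks, solves each block separately, and then inserts the few cross edges. Take the ends of those edges as terminals. A summary is then the message that one block must send so that another can finish its own computation. ∎

**Example 2 (A few volatile nodes).** Suppose that a large archive is frozen, while a small live network is linked to it at a few pages. A summary lets us update the scores of the live network without reading the archive again. ∎

Existing methods do not answer this question for Jeh and Widom's model. The Sylvester method [1] is restricted to the linear model. Local push [8] keeps the graph. Sampling indexes [5, 6, 7] need on the order of $\varepsilon^{-2}$ walks for each indexed node. To our knowledge, no summary with subpolynomial dependence on $1/\varepsilon$ and no dependence on the graph size was known, even for a constant number of terminals.

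### 1.1 Main Contributions

Throughout, the damping factor $C\in(0,1)$ is a fixed rational, logarithms are binary, and
$$L=\log(1/\varepsilon),\qquad \varepsilon\le\varepsilon_0(C),\qquad 4\le\delta\le\varepsilon^{-1/2}.$$
Hidden constants depend only on $C$.

- For the linear model, we show that $\Theta(\delta^2L^2)$ bits are necessary and sufficient. (Section 4)
- For Jeh and Widom's model, we construct a summary of $2^{O(\sqrt{L\log\delta})}$ bits. This is $\varepsilon^{-o(1)}$ whenever $\delta=\varepsilon^{-o(1)}$. Summaries of different blocks can be combined. (Section 5)
- We prove that $2^{\Omega(\sqrt{L\log\delta})}$ bits are necessary, even for randomised summaries, insertions only, and one fixed pair of terminals. The two bounds agree up to the constant in the exponent. (Section 6)
- We show that a second round of communication reduces the cost to a polynomial in $\delta$ and $L$. (Section 7)

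The results are asymptotic, and we report no experiments.

## 2 SimRank Background

Let $I(x)$ be the set of in-neighbours of $x$. Put $Q_{xy}=1/|I(x)|$ if $y\in I(x)$, and $Q_{xy}=0$ otherwise. A *walk* steps to a uniformly random in-neighbour and dies if there is none.

| Symbol | Description |
|---|---|
| $\lVert X\rVert$ | largest absolute row sum (for a vector, largest absolute entry) |
| $X\circ Y$ | entrywise product |
| $\mathbf 1$ | all-ones vector |
| $x$ *steps to* $y$ | $y\in I(x)$ |
| *line* of length $l$ from $x$ to $y$ | chain of $l$ steps through $l-1$ fresh nodes, each with one in-neighbour |

### 2.1 Li et al.'s model

Here $S=CQSQ^T+(1-C)I$. Unrolling gives
$$S=\sum_{l\ge0}C^l\,Q^l\operatorname{diag}(D)\,(Q^l)^T \tag{1}$$
with $D=(1-C)\mathbf 1$.

### 2.2 Jeh and Widom's model

Here $S$ has unit diagonal and agrees with $CQSQ^T$ off the diagonal. As observed in [4], Eq. (1) then holds with $D_x=1-C[QSQ^T]_{xx}$. In particular, $D_x=1$ if $x$ has no in-neighbour, and $D_x=1-C$ if it has exactly one. The diagonal of (1) reads
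$$(I+N_Q)D=\mathbf 1,\qquad\text{where } N_P:=\sum_{l\ge1}C^l\,P^l\circ P^l. \tag{2}$$
A standard renewal argument shows that this system is well conditioned.

**Lemma 1.** *If $P\ge0$ and $\lVert P\rVert\le1$, then $I+N_P$ is invertible and $\lVert(I+N_P)^{-1}\rVert\le2$.*

*Proof.* Start two independent $P$-walks at $x$. Let $H_{xy}$ be the sum over $l\ge1$ of $C^l$ times the probability that their first meeting after time 0 is at time $l$ and node $y$. Then $\lVert H\rVert\le C$. Splitting at that meeting gives $N_P=H+HN_P$, so $(I-H)(I+N_P)=I$. ∎

In particular, $\lVert D\rVert\le2$.

## 3 Cutting Walks at the Terminals

We treat both examples together. Let the nodes of the final graph be partitioned as $T\cup V_1\cup\dots\cup V_r$, with $r\le\delta$ and no edge between different sets $V_i$. *Block $i$* knows the edges incident to $V_i$. The edges inside $T$ and the counts $|I(q)\cap V_i|$ for $q\in T$ are available at decoding time. The summary problem is the case $r=2$, where $V_1$ is the interior and the decoder holds the set $V_2$ of new nodes.

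Put $\xi=\varepsilon^2$, and let $K=O(L)$ be the least integer with $C^{K/2}\le\xi$. Let $J=T\times\{0,\dots,K\}$.

Write $Q^l=U_l+W_l$, where $U_l$ counts the walks that avoid $T$ at all times $0,\dots,l$. The matrix $U_l$ is block diagonal and vanishes on the rows and columns of $T$. For $l\ge1$ we have $U_l=U^l$, where $U=U_1$.

To describe $W_l$, define the following for $p,q\in T$.

- $F_{x,(p,s)}$ is the probability that the walk from $x$ first visits $T$ at time $s$, at $p$.
- $E_{(q,t),y}$ is the probability that the walk from $q$ avoids $T$ at times $1,\dots,t$ and is at $y$ at time $t$.
- $\gamma_{p,q,u}=[Q^u]_{pq}$.
- $[\Gamma_l]_{(p,s),(q,t)}=\gamma_{p,q,l-s-t}$ if $s+t\le l$, and 0 otherwise.

Let $P_l=F\Gamma_l$.

**Lemma 2.** *For $l\le K$, we have $W_l=P_lE$. The entries of $P_l$ lie in $[0,1]$, and $\lVert P_l\rVert\le K+1$.*

*Proof.* Splitting at the first visit to $T$ gives $[P_l]_{x,(q,t)}=[Q^{l-t}]_{xq}$ for $t\le l$, and the other entries are zero. This proves both bounds. Splitting at the last visit gives $W_l=P_lE$. ∎

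Block $i$ knows its rows of $U_l$ and $F$. For $y\in V_i$ we have
$$E_{(q,t),y}=\lambda_{iq}\hat E_{(q,t),y}.$$
Here $\lambda_{iq}$ is the fraction of the in-neighbours of $q$ that lie in $V_i$, and $\hat E$ is the same probability conditioned on a first step into $V_i$. Both are zero if no such step exists. Block $i$ knows its columns of $\hat E$.

The numbers $\gamma$ depend on all blocks, but they are easy to assemble. Let $\varphi^i_{p,q,l}$ be the probability that the walk from $p$, given a first step into $V_i$, next visits $T$ at time $l$, at $q$. Then $\gamma_{p,q,0}=[p=q]$, and
$$\gamma_{p,q,u}=\sum_{l=1}^{u}\sum_{p'\in T}\Big([l=1]\,Q_{pp'}+\sum_i\lambda_{ip}\varphi^i_{p,p',l}\Big)\gamma_{p',q,u-l}. \tag{3}$$

Every summary below includes the numbers $\varphi^i_{p,q,l}$ for $l\le K$, rounded down to multiples of $\varepsilon^c$ for a large constant $c$. Rounding amounts to killing the walk with probability at most $\delta K\varepsilon^c$ on each excursion from $T$. Hence the computed values of $\gamma$ lie in $[0,1]$ and have error at most $\delta K^2\varepsilon^c$.

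## 4 Summaries for Li et al.'s Model

In the linear model $D$ is constant, so the meetings inside a block can be added up in advance.

**Theorem 1.** *In Li et al.'s model, the optimal deterministic summary has $\Theta(\delta^2L^2)$ bits.*

*Proof.* (i) *Upper bound.* Let $a,b$ be outer nodes. By (1),
$$S_{ab}=(1-C)\sum_l C^l\sum_y[Q^l]_{ay}[Q^l]_{by}.$$
The decoder obtains the terms with $y$ outer and $l\le K$ from (3) and Lemma 2.

For the interior terms, extend the definition of $\hat E$ to all $t\ge0$. For $u\ge0$, put
$$\omega_{q,q',u}=\omega_{q',q,-u}=\sum_{t\ge0}C^t\sum_{y\in V_1}\hat E_{(q,t),y}\hat E_{(q',t+u),y}\le\frac1{1-C}.$$
Split the two walks at their last visits to $T$, at times $s$ and $s'$. The interior terms then sum to
$$(1-C)\sum_{s,s'\ge0}C^{\max(s,s')}\sum_{q,q'\in T}[Q^s]_{aq}[Q^{s'}]_{bq'}\,\lambda_{1q}\lambda_{1q'}\,\omega_{q,q',s-s'}.$$
Restricting to $l,s,s'\le K$ causes error $O(KC^K)$. It therefore suffices to store $\varphi^1$ and the numbers $\omega$ with $|u|\le K$. These are $O(\delta^2L)$ numbers. Rounding them to multiples of $\varepsilon^c$ causes error $(\delta K)^{O(1)}\varepsilon^c$, so $O(L)$ bits each are enough.

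(ii) *Lower bound.* Let $m=\lfloor\delta/2\rfloor$, $\ell=\lfloor L/(8\log(1/C))\rfloor$ and $h=\lfloor\varepsilon^{-1/8}\rfloor$. Take terminals $p_1,\dots,p_m$ and $q_1,\dots,q_m$.

For all $i,j\le m$ and $2\le l\le\ell$, choose $x_{ijl}\in\{0,\dots,h-1\}$ and add that many lines of length $l$ from $p_i$ to $q_j$. Pad the in-degree of each $p_i$ to $m\ell h$ using nodes without in-neighbours.

Let the update add a line of length $l$ from a new node $b$ to $q_j$. The walks from $p_i$ and $b$ can meet only at $q_j$, at time $l$. Hence
$$S_{p_ib}=\frac{(1-C)C^l}{m\ell h}\,x_{ijl}.$$
The coefficient is at least $(1-C)\varepsilon^{3/4}/\ell>2\varepsilon$. So the summary determines every $x_{ijl}$, which takes $m^2(\ell-1)\log h=\Omega(\delta^2L^2)$ bits. ∎

## 5 Summaries for Jeh and Widom's Model

**Theorem 2.** *In the setting of Section 3, each block can deterministically compute, from its own edges, a message of $2^{O(\sqrt{L\log\delta})}$ bits with the following property. Given all messages, each block can compute its rows of matrices $S_{\rm loc}$, $F$ and $\Psi$ such that*
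$$S_{\rm loc}+F\Psi^T+\Psi F^T$$
*is entrywise within $\varepsilon$ of Jeh and Widom's matrix $S$. Here $S_{\rm loc}$ is block diagonal, and $F$ and $\Psi$ have $O(\delta L)$ columns. Every block can compute the rows of the terminals.*

*Block $i$ uses a number of arithmetic operations polynomial in $|V_i|$ and the message bound.*

The case $r=2$ solves the summary problem, with a decoder whose operation count is independent of the size of the old graph. In general, the score of two nodes in different blocks is read from two labels of $O(\delta L)$ numbers. The cross term has the shape $M+M^T$ found in [1] for the linear model.

### 5.1 The main idea

The difficulty is that $D$ inside a block depends on the other blocks. In (2), we have
$$Q^l\circ Q^l=U_l\circ U_l+2\,U_l\circ W_l+W_l\circ W_l.$$
The first term is local, and the last has rank at most $|J|^2$. The middle term has neither property. It describes one walk that stays in the block while the other leaves and returns to meet it.

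We control this term with three observations.

1. A returning walk has a large probability of reaching only a few nodes. The values of $D$ at these nodes can be kept as explicit unknowns.
2. At all other nodes the middle term is small. A short Neumann series therefore suffices, and it is a polynomial in $\gamma$.
3. The excursion lengths in each monomial sum to at most $K$. They form an integer partition, and there are only $2^{O(\sqrt K)}$ of these.

### 5.2 Heavy and light nodes

Let $\rho\le1/2$ and an integer $k\ge1$ satisfy $\rho^k\le\xi$, and put $\theta=\rho(1-\sqrt C)/4$.

Call $y\in V_i$ *heavy* if $\sum_{\alpha\in J}\hat E_{\alpha y}>\theta$, and *light* otherwise. Each row of $\hat E$ has sum at most 1 over $V_i$, so the block has at most $|J|/\theta$ heavy nodes.

Let $\Pi$ be the diagonal projection onto the light nodes, and define
$$M_l=2C^l(U_l\circ W_l)\Pi,\qquad R=(I+N_U)^{-1},\qquad A=I+N_U+\sum_{l=1}^KM_l.$$
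We approximate $A^{-1}$ by
$$B=\sum_{j=0}^{k-1}(-1)^j\sum_{\substack{l_1,\dots,l_j\ge1\\ l_1+\dots+l_j\le K}}RM_{l_1}R\cdots M_{l_j}R. \tag{4}$$
Both $A$ and $B$ are block diagonal and equal the identity on $T$.

**Lemma 3.** *$A$ is invertible, $\lVert A^{-1}\rVert\le4$, and $\lVert A^{-1}-B\rVert\le8\xi$.*

*Proof.* By Lemma 2, $[W_l]_{xy}\le\theta$ for light $y$. Hence $\lVert M_l\rVert\le2\theta C^l$. By Lemma 1, $\lVert R\rVert\le2$.

The Neumann series for $A^{-1}$ is (4) with $j$ unrestricted and each of $l_1,\dots,l_j$ ranging over $1,\dots,K$. One term has norm at most $2(4\theta)^jC^{l_1+\dots+l_j}$. Since
$$4\theta\sum_{l\ge1}C^{l/2}\le\rho,$$
the terms with a given $j$ contribute at most $2\rho^j$. So the series converges and has norm at most 4.

The terms with $j\ge k$ contribute at most $4\rho^k$. If $l_1+\dots+l_j>K$, then $C^{l_1+\dots+l_j}\le C^{K/2}C^{(l_1+\dots+l_j)/2}$, so these terms contribute at most $4C^{K/2}$. ∎

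### 5.3 A small system linking the blocks

The remaining terms with $l\le K$ factor as $XY$. The inner index of this product is either a heavy node $h$ or a pair $(\alpha,\beta)\in J^2$:
$$X_{x,h}=\sum_{l=1}^K2C^l[U_l]_{xh}[W_l]_{xh},\qquad Y_{h,y}=[h=y],$$
$$X_{x,(\alpha,\beta)}=\sum_{l=1}^KC^l[P_l]_{x\alpha}[P_l]_{x\beta},\qquad Y_{(\alpha,\beta),y}=E_{\alpha y}E_{\beta y}.$$
We have $\lVert Y\rVert\le1$. Lemma 2 gives $\lVert X\rVert=O(K^2)$ and
$$I+N_Q=A+XY+\Theta,\qquad \Theta=\sum_{l>K}C^l\,(Q^l\circ Q^l-U_l\circ U_l), \tag{5}$$
where $\lVert\Theta\rVert=O(\xi)$.

Put $w=YD$, $Z=YA^{-1}X$ and $z=YA^{-1}\mathbf 1$.

**Lemma 4.** *Up to errors of norm $O(\xi)$,*
$$D=A^{-1}(\mathbf 1-Xw)\qquad\text{and}\qquad(I+Z)w=z.$$
*Moreover, $\lVert(I+Z)^{-1}\rVert=O(K^2)$.*

*Proof.* Equations (2) and (5) give $D=A^{-1}(\mathbf 1-Xw)-A^{-1}\Theta D$, and the last term has norm $O(\xi)$. Multiplying by $Y$ gives the second relation.

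By Lemma 1 and $\lVert\Theta\rVert\le1/4$, the matrix $A+XY=I+N_Q-\Theta$ has an inverse of norm at most 4. The Woodbury identity gives
$$(I+Z)^{-1}=I-Y(A+XY)^{-1}X,$$
which has norm $O(K^2)$. ∎

Let $Y_i$, $B_i$ and $X_i$ be the parts of these matrices that belong to $V_i$, with $V_0=T$. Since $B$ is block diagonal,
$$YB\,[X,\mathbf 1]=\sum_{i=0}^r\Phi_i,\qquad\text{where }\Phi_i:=Y_iB_i\,[X_i,\mathbf 1]. \tag{6}$$
By Lemma 3, this sum is within $O(K^2\xi)$ of $[Z,z]$ in norm.

### 5.4 The size of a message

Block $i$ does not know $\gamma$ or $\lambda$. It treats them as variables and sends $\Phi_i$ as a matrix of polynomials. The coefficients depend only on its own parts of $U$, $F$ and $\hat E$.

**Lemma 5.** *For $i\ge1$, the matrix $\Phi_i$ has $O(|J|/\theta+|J|^2)$ nonzero rows and columns. Each entry has degree $O(k)$ and at most*
$$k\,\delta^{2k}\,2^{O(\sqrt K)}\,(\delta K)^{O(1)}$$
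*monomials. The absolute values of its coefficients sum to $O(|J|)$.*

*Proof.* Heavy nodes of other blocks give zero rows of $Y_i$ and zero columns of $X_i$. This proves the first claim.

An entry of $M_l$ in block $i$ is a linear combination of monomials $\lambda_{iq}\gamma_{p,q,u}$ with $u\le l$. By (4), a monomial of $B_i$ is a product of $j<k$ such factors whose indices $u$ sum to at most $K$. Sort the factors by $u$. The monomial is then determined by:

- the number $j$;
- a partition of an integer at most $K$, which lists the positive indices $u$;
- a pair $(p,q)$ for each factor.

A positive integer $t$ has fewer than $e^{\pi\sqrt{2t/3}}$ partitions [18, Theorem 14.5]. So $B_i$ involves at most $k\delta^{2k}2^{O(\sqrt K)}$ monomials. The entries of $X_i$ and $Y_i$ have degree at most 2 in $O(\delta^2K)$ variables, which accounts for the last factor.

To bound the coefficients, replace $R$ by its entrywise absolute value, drop the signs in (4), and set every variable to 1. The entries of $P_l$ remain at most 1, because $\lVert F\rVert\le1$. Thus $[W_l]_{xy}\le\sum_\alpha\hat E_{\alpha y}$, which is at most $\theta$ for light $y$ and at most $|J|$ for every $y\in V_i$. The estimate in Lemma 3 then bounds the norm of $B_i$ by 4. The entries of $X_i$ are $O(|J|)$, and $\lVert Y_i\rVert\le1$. ∎

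### 5.5 The algorithm

Let $\Omega=E\operatorname{diag}(D)E^T$. Its entries are the coordinates of $w$ indexed by $J^2$. Define
$$S_{\rm loc}=\sum_{l=0}^KC^lU_l\operatorname{diag}(D)U_l^T,\qquad \Psi=\sum_{l=0}^KC^l\Big(U_l\operatorname{diag}(D)E^T+\tfrac12P_l\Omega\Big)\Gamma_l^T. \tag{7}$$
By Lemma 2,
$$\Psi F^T=\sum_{l=0}^KC^l\big(U_l+\tfrac12W_l\big)\operatorname{diag}(D)W_l^T.$$
Hence $S_{\rm loc}+F\Psi^T+\Psi F^T$ is exactly the series (1) truncated at $K$.

> **Algorithm 1: One-round SimRank, as run by block $i$**
>
> 1. Send $\varphi^i$ and the coefficients of $\Phi_i$, rounded down to multiples of $\varepsilon^c$.
> 2. Compute $\gamma$ from (3).
> 3. Evaluate (6), computing $\Phi_0$ directly, and call the result $[\hat Z,\hat z]$.
> 4. Solve $(I+\hat Z)\hat w=\hat z$.
> 5. Compute $\hat D=B_i(\mathbf 1-X_i\hat w)$ on $V_i$.
> 6. Return the rows for $V_i\cup T$ of $F$ and of the matrices (7), using $\hat D$ and $\hat w$.

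*Proof of Theorem 2.* Choose $k=\lceil\sqrt{L/\log\delta}\,\rceil$ and $\rho=2^{-\lceil2L/k\rceil}$. Then $\rho\le1/2$ and $\rho^k\le\xi$.

**Size.** Since $2\le\log\delta\le L$, each of
$$\log(1/\theta),\qquad k\log\delta,\qquad\sqrt K,\qquad\log(\delta K)$$
is $O(\sqrt{L\log\delta})$. By Lemma 5, a message has $2^{O(\sqrt{L\log\delta})}$ coefficients. Each takes $O(L)$ bits, and its position and monomial take $O(L)$ more.

**Rounding.** The dimensions, monomial counts and coefficient sums above are all $\varepsilon^{-O(1)}$, with exponents that do not depend on $c$. The formulas in lines 3, 5 and 6 are polynomials of degree $O(k)$ in $\gamma$ and $\lambda$, and these variables lie in $[0,1]$. A large enough constant $c$ therefore makes the rounding error introduced in each of these lines at most $\xi$ in norm.

**Correctness.** By (6), both $\lVert\hat Z-Z\rVert$ and $\lVert\hat z-z\rVert$ are $O(K^2\xi)$. As $K^4\xi$ is small, Lemma 4 shows that $I+\hat Z$ has an inverse of norm $O(K^2)$. It also gives
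$$(I+\hat Z)(w-\hat w)=(\hat Z-Z)w+(z-\hat z)+O(\xi).$$
Since $\lVert w\rVert\le2$, we obtain $\lVert\hat w-w\rVert=O(K^4\xi)$. Lemmas 3 and 4 then give $\lVert\hat D-D\rVert=O(K^6\xi)$ on each block.

Using these estimates in (7) changes a score by
$$O\big(\lVert\hat D-D\rVert+K^2\lVert\hat w-w\rVert\big)=O(K^6\xi).$$
Truncating (1) adds $O(\xi)$. The total error is $O(L^6\varepsilon^2)$, which is at most $\varepsilon$ for $\varepsilon\le\varepsilon_0(C)$.

**Complexity.** The entries of $I+N_U$ are entries of $(I-C\,U\otimes U)^{-1}$, so block $i$ obtains its part of $R$ in time polynomial in $|V_i|$. It expands (4) by dynamic programming over $j$ and $l_1+\dots+l_j$. All remaining matrices have dimensions polynomial in $|V_i|$ and the message bound. ∎

## 6 A Lower Bound for Jeh and Widom's Model

The construction above trades the number of heavy nodes against the degree of a polynomial. We now show that no other method improves on it, apart from the constant in the exponent.

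**Theorem 3.** *In Jeh and Widom's model, a summary needs $2^{\Omega(\sqrt{L\log\delta})}$ bits. This holds even if the update only inserts nodes and edges, one fixed pair of terminals is queried, and a randomised decoder need succeed only with probability $2/3$ for each update.*

The old graph contains many parallel tracks. One walk follows a track, while the other repeatedly passes through the new nodes and returns. The update determines which tracks it can rejoin at the right moment. We hide bits so that only the term involving $k$ such returns depends on them.

### 6.1 The construction

Fix integers $m\ge2$ and $k\ge1$, and put $\Lambda=2k+4$. We hide one bit $\beta_\sigma$ for each $\sigma\in[m]^k$. The terminals are $a,q,p_1,\dots,p_m$.

**The old graph.**

- There is a *track* for each $\tau=(\sigma,e)\in[m]^k\times\{0,1\}^k$. It has *stations* $v_{\tau,1},\dots,v_{\tau,k}$.
- For $j<k$, there is a line of length $\Lambda$ from $v_{\tau,j}$ to $v_{\tau,j+1}$, and $v_{\tau,j}$ also steps to $q$. The last station has no in-neighbour.
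- For $s\in[m]$ and $j\in[k]$, there is a line of length $k+1-j$ from $p_s$ to a node $c_{s,j}$. This node steps to the $(2m)^{k-1}$ stations $v_{\tau,j}$ with $(\sigma_j,e_j)=(s,1)$.
- Let $\mathcal A$ consist of the tracks $(\sigma,e)$ for which the number of zeros in $e$ has parity $\beta_\sigma$. For each $\tau\in\mathcal A$, there is a line of length $\Lambda-1$ from $a$ to $v_{\tau,1}$.

Since $|\mathcal A|=m^k2^{k-1}$, the in-degrees of the terminals reveal nothing about the bits.

**The update that reads $\beta_{\sigma^*}$.** Add a line of length $k$ from $q$ to a new node $q'$. For each $s\in[m]$, add a node $p'_s$ that steps to $p_s$. For each $i\in[k]$, add a line of length $i$ from $q'$ to $p'_{\sigma^*_i}$.

Fix $\sigma^*$, and let $G^\circ$ be the updated graph without $a$ and its lines. Walks that start in $G^\circ$ stay there. Thus $Q$ and $D$ on $G^\circ$ do not depend on the bits.

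### 6.2 Isolating one bit

Call $(\sigma_j,e_j)$ the $j$-th *coordinate* of a track. A function of $\tau$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Negative degree means the zero function. The degree of a product is at most the sum of the degrees. Put
$$\chi_j(\tau)=[(\sigma_j,e_j)=(\sigma^*_j,1)],\qquad\pi=k^{-2}(2m)^{1-k},\qquad\kappa=-C^\Lambda\pi/2.$$

**Lemma 6.** *(i) Let $y(\tau)$ be the node at a fixed position on track $\tau$. For every $t$, the function $[Q^t]_{q,y(\tau)}$ has degree at most 1.*

*(ii) For every $j$, we have $[Q^{\Lambda-1}]_{q,v_{\tau,j}}=\pi\chi_j(\tau)$.*

*Proof.* (i) Split according to the station $j$ at which the walk last entered the track. The corresponding term is the product of $e_j$, the probability of being at $c_{\sigma_j,j}$ at a prescribed time, and a factor independent of $\tau$. It depends only on coordinate $j$.

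(ii) A walk from $q$ that takes the $i$-th line out of $q'$, and whose first station has index $j$, reaches that station after
$$k+i+1+(k+1-j)+1=\Lambda-1+i-j\ \ge\ k+4$$
steps. Reaching a station again takes at least $k+5$ further steps. So a visit to a station at time $\Lambda-1$ must be the first one, and $i=j$.

The walk therefore chooses the $j$-th line at $q'$, then the $j$-th line at $p_{\sigma^*_j}$, and then one of $(2m)^{k-1}$ stations. ∎

**Lemma 7.** *For $1\le i\le k$, the function $D_{v_{\tau,i}}-\kappa^{k-i}\prod_{j>i}\chi_j(\tau)$ has degree less than $k-i$.*

*Proof.* We use downward induction on $i$. For $i=k$ we have $D_{v_{\tau,k}}=1$.

Let $i<k$, and let $y_l$ be the node $l$ steps beyond $v_{\tau,i}$ on its track. A walk from $v_{\tau,i}$ that avoids $T$ is at $y_l$ at time $l$. This has a probability $u_l$ independent of $\tau$.

Any other walk first visits $T$ at $q$, at a time whose distribution is independent of $\tau$. Hence $g_l(y):=[W_l]_{v_{\tau,i},y}$ is the same function of $y$ for all tracks. By Lemma 6(i), $g_l(y_l)$ has degree at most 1.

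Equation (2) now gives
$$D_{v_{\tau,i}}=1-\sum_{l\ge1}C^l\sum_yg_l(y)^2D_y-\sum_{l=1}^{(k-i)\Lambda}C^lu_l\big(u_l+2g_l(y_l)\big)D_{y_l}.$$
The first two terms do not depend on $\tau$. In the last sum there are three cases.

- If $l<\Lambda$, a walk at $y_l$ at time $l$ has followed the line from time 0. So $g_l(y_l)=0$. Also $D_{y_l}=1-C$, so the term is constant.
- If $l>\Lambda$, then $k-i\ge2$. The node $y_l$ is either inside a line or a station of index at least $i+2$. Thus $D_{y_l}$ has degree at most $k-i-2$, and the term has degree at most $k-i-1$.
- If $l=\Lambda$, then $u_l=1/2$. A walk counted by $g_l$ must step to $q$ immediately, so Lemma 6(ii) gives $g_l(y_l)=\pi\chi_{i+1}/2$. With its minus sign, the term equals $(-C^\Lambda/4+\kappa\chi_{i+1})D_{v_{\tau,i+1}}$.

Applying the induction hypothesis in the last case completes the proof. ∎

**Lemma 8.** *There is a number $s_0$, depending on $\sigma^*$ but not on the bits, such that*
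$$S_{aq}=s_0+\frac{C^{\Lambda-1}\pi\kappa^{k-1}}{|\mathcal A|}\,[\beta_{\sigma^*}=0].$$

*Proof.* The walk from $a$ reaches $G^\circ$ at time $\Lambda-1$, at the first station of a uniformly random track in $\mathcal A$. The walk from $q$ stays in $G^\circ$. By (1), $S_{aq}$ is the average over $\tau\in\mathcal A$ of
$$f(\tau)=\sum_{l\ge0}C^{l+\Lambda-1}\sum_y[Q^l]_{v_{\tau,1},y}\,[Q^{l+\Lambda-1}]_{qy}\,D_y.$$
The function $f$ does not depend on the bits.

Split the first factor as in Lemma 7. The part from $W_l$ is independent of $\tau$. The part from $U_l$ with $l>0$ occurs only if $k\ge2$, and it has degree at most $1+(k-2)$. For $l=0$, apply Lemmas 6(ii) and 7. Together these give
$$f=C^{\Lambda-1}\pi\kappa^{k-1}\prod_{j=1}^k\chi_j+f_0,$$
where $f_0$ has degree less than $k$.

Suppose that a function ignores coordinate $j$. For each $\sigma$, flipping $e_j$ exchanges the two parity classes and preserves the function. So its sum over $\mathcal A$ does not depend on the bits, and the same holds for $f_0$.

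Finally, $\prod_j\chi_j$ is nonzero only on the track $(\sigma^*,(1,\dots,1))$. This track lies in $\mathcal A$ exactly when $\beta_{\sigma^*}=0$. ∎

*Proof of Theorem 3.* The two possible values in Lemma 8 differ by at least
$$\left(\frac{C^{2k+4}}{2k^2(2m)^k}\right)^{k}\ \ge\ m^{-c_1k^2}$$
for a constant $c_1=c_1(C)\ge1$. Choose
$$m=\min\big\{\delta-2,\ \lfloor2^{L/(2c_1)}\rfloor\big\},\qquad k=\Big\lfloor\sqrt{L/(2c_1\log m)}\Big\rfloor,$$
and leave unused terminals isolated. Then $m\ge2$, $k\ge1$ and $\log m=\Omega(\log\delta)$. The gap is at least $\sqrt\varepsilon>2\varepsilon$.

By choosing the update, the decoder can therefore recover any one of
$$m^k=2^{\Omega(\sqrt{L\log\delta})}$$
arbitrary bits. A one-way message from which any requested bit of an $N$-bit string can be recovered with probability $2/3$ needs $\Omega(N)$ bits [19]. ∎

**Remark 1.** The new nodes are attached by the same $m+1$ edges in every update. The bound therefore applies to two blocks joined by fewer than $\delta$ cross edges that both know.

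**Remark 2.** The update uses at most $m+k^2\le m+L$ new nodes. If $\delta\ge4L$, we can cap $m$ at $\lfloor\delta/4\rfloor$ and declare these nodes to be terminals. In that range the bound holds for edge insertions among terminals alone.

## 7 A Second Round

A summary must be written before $\gamma$ is known. Blocks that can exchange messages twice avoid this constraint.

**Theorem 4.** *With two rounds of messages, the blocks can compute the matrices of Theorem 2 while sending $O(\delta^4L^5)$ bits each.*

*Proof.* In the first round, block $i$ sends $\varphi^i$, and every block computes $\gamma$ from (3).

Take $\rho=1/2$ and $k=\lceil2L\rceil$, so that $\theta$ is a constant. In the second round, block $i$ evaluates $\Phi_i$ and sends its entries, rounded to multiples of $\varepsilon^c$. By Lemma 5, these are $O(|J|^4)=O(\delta^4L^4)$ numbers of $O(L)$ bits.

The polynomials have degree $O(L)$ and coefficient sums $O(|J|)$, so the error in $\gamma$ is again negligible for large $c$. The correctness argument of Theorem 2 used only $\rho\le1/2$ and $\rho^k\le\xi$, and applies unchanged. ∎

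## 8 Related Work

### 8.1 Incremental SimRank

Li et al. [3] updated a low-rank factorisation of $Q$, and Yu et al. [1] replaced it by the rank-one Sylvester equation. Kressner, Massei and Robol [17] use low-rank corrections in a divide-and-conquer solver for linear matrix equations. The upper bound in Theorem 1 is close in spirit to these methods.

For Jeh and Widom's model, TSF [6] and READS [7] maintain sampled walks, following Fogaras and Rácz [5]. Wang, Lian and Chen [8] use local push. These methods allow updates anywhere in the graph. Our summaries require the terminals to be named in advance, and in return they do not retain the graph.

### 8.2 Batch SimRank

Equations (1) and (2) are the linearisation of Kusumoto, Maehara and Kawarabayashi [4]. SLING [9] and ExactSim [11] estimate $D$ by sampling. PRSim [10] treats frequently visited nodes separately, as we do in Section 5.2. CloudWalker [12] and the method of [13] distribute the computation across machines. We know of no earlier bounds for SimRank summaries in terms of the size of the interface.

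### 8.3 Graph summaries

Our problem follows the dynamic sketching model of Assadi, Khanna, Li and Tannen [14], with new nodes allowed. Mimicking networks [15] address a similar question for flows.

Cutting a single walk at a set of terminals is classical and underlies stochastic complementation [16]. The reduction from indexing [19] and the use of parity classes with equal lower-order marginals are also standard. The new ingredients here are the expansion in Section 5 and the track construction in Section 6, which deal with the interaction between two walks.

## 9 Conclusions

We studied how much of a graph must be kept to update SimRank across $\delta$ known terminals, for a fixed damping factor, small $\varepsilon$ and $4\le\delta\le\varepsilon^{-1/2}$.

1. The linear model needs $\Theta(\delta^2\log^2(1/\varepsilon))$ bits.
2. Jeh and Widom's model needs $2^{\Theta(\sqrt{\log\delta\,\log(1/\varepsilon)})}$ bits. Thus no update rule for that model can work from a summary polynomial in $\delta$ and $\log(1/\varepsilon)$.
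3. On a partitioned graph, a second round of messages restores a polynomial bound.

The constant in the exponent, including its dependence on $C$, remains open.
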